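# Rollouts of a Single Policy Suffice for Local Planning in $q^\pi$-realizable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with local simulator access in discounted MDPs whose stationary policies have action-value functions within $\epsilon$ of a $d$-dimensional linear class. Existing planners simulate a sequence of improving policies and enlarge a core set whenever one of them meets a new feature. We ask whether the improved policies need to be simulated at all, and show that they do not. Fix an arbitrary policy, such as the one that always takes the first action. From its rollouts, started at $\tilde O(d)$ state-action pairs chosen without looking at rewards, we compute an $\tilde O(\sqrt d H\epsilon)$-optimal policy in polynomial time, where $H$ is the effective horizon. No coverage assumption is made. The accuracy is optimal up to logarithmic factors, and the query cost $\tilde O(dH^3/\epsilon^2)$ improves on that of CAPI-Qpi-Plan by a factor of $H$. With one more factor of $H$ in the query cost, the method needs no bound on the norms of the features or the parameters. It then uses $\tilde O(dH)$ starting pairs, which we show to be necessary, up to logarithmic factors, when $d\ge H$.

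## 1 Introduction

A planner with *local access* to a Markov decision process (MDP) is given an initial state $s_0$ and a simulator. It may request a transition for any action at any state it has already seen, and it learns the features of a state only on seeing it. Its task is to return a policy that is nearly optimal from $s_0$. We write $\gamma$ for the discount factor, set $H=1/(1-\gamma)$, and measure the quality of the features as Weisz et al. (2022) do.

**Definition 1.1 (approximation error).** For a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le L$, the approximation error with parameter bound $B$ is
$$\sup_\pi\ \inf_{\|\theta\|_2\le B}\ \sup_{s,a}\ |q^\pi(s,a)-\langle\phi(s,a),\theta\rangle|,$$
where $\pi$ ranges over stationary deterministic policies. Throughout, $\epsilon$ is a known upper bound on this error.

The planners of Yin et al. (2022), and CAPI-Qpi-Plan of Weisz et al. (2022), interleave exploration with policy improvement. Every new policy is rolled out from a *core set* of state-action pairs. If it reaches a state whose features the core set does not cover, the set grows and earlier work is repeated or extended. This looks unavoidable, since a good policy may spend its time in states that a bad policy never visits.

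We ask whether it is. *Can a planner roll out only one policy, fixed in advance, and lose nothing?*

Fix a deterministic policy $\mu$. A *rollout* from a pair $(s,a)$ takes action $a$ in $s$ and then follows $\mu$ for $\tilde O(H)$ steps. Call a planner a *$\mu$-planner with $N$ starts* if all its queries belong to rollouts from at most $N$ pairs, and these pairs are chosen without using the rewards. Such a planner tries an action other than that of $\mu$ at no more than $N$ distinct pairs.

**Theorem 1.2.** For every $\mu$, $\omega>0$ and $\delta\in(0,1)$, there is a $\mu$-planner with $\tilde O(d)$ starts that makes $\tilde O(dH^3\omega^{-2})$ queries and, with probability at least $1-\delta$, returns a stationary deterministic policy $\hat\pi$ with
$$v^\star(s_0)-v^{\hat\pi}(s_0)=\tilde O\big((\epsilon+\omega)\sqrt d\,H\big).\tag{1}$$
It runs in time $\tilde O(d^2(d+H)|\mathcal A|H^3\omega^{-2})$. The policy $\hat\pi$ is described by $\mu$ and $O(d^2)$ numbers.

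As in earlier work, the hidden factors include $\log(BL)$. Earlier local planners rely on norm bounds to terminate, because they wait for a core set that covers its own rollouts. With unbounded features this may never happen: on a chain $s_0\to s_1\to\cdots$ whose features grow fast enough, the successor of the deepest core state is always uncovered. Separating exploration from improvement removes this requirement.

**Theorem 1.3 (no norm bounds).** Let $B=L=\infty$. For every $\mu$, $\omega>0$ and $\delta\in(0,1)$, there is a polynomial-time $\mu$-planner with $\tilde O(dH)$ starts that makes $\tilde O(dH^4\omega^{-2})$ queries and achieves (1) with probability at least $1-\delta$. The hidden factors are polylogarithmic in $d,H,|\mathcal A|,1/\omega$ and $1/\delta$ only.

The accuracy (1) cannot be improved beyond logarithmic factors. Weisz et al. (2022, Theorem 1.4) show that suboptimality $\alpha$ requires $\exp(\Omega(d\epsilon^2H^2/\alpha^2))$ queries, even for adaptive planners with *random access*, which see all features and may query any pair. The additional starts in Theorem 1.3 are also needed.

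**Theorem 1.4 (lower bound on the number of starts).** Let $d\ge16$, $H\ge4$, $\epsilon\in(0,1]$ and $B=L=\infty$, and let $\mu$ always take the first action. There is a class of deterministic MDPs with approximation error at most $\epsilon$ for which the following holds. If a local planner queries at most $d\min(d,H)/144$ distinct pairs $(s,a)$ with $a\ne\mu(s)$, then on some member of the class its output is more than $H/4$-suboptimal with probability at least $1/4$.

This bound applies to all local planners, including those that adapt to rewards. With random access, $12d$ starts suffice (Section 4.2), so it separates the two access models.

**Table 1.** Guarantees for $\omega=\epsilon$, up to logarithmic factors. The first three query and suboptimality bounds are as reported by Weisz et al. (2022).

| Planner | Queries | Suboptimality | Rollout policies | Needs $B,L$ | Access |
|---|---|---|---|---|---|
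| MC-LSPI (Lattimore et al., 2020) | $dH^4/\epsilon^2$ | $\sqrt dH^2\epsilon$ | adaptive | no | random |
| Confident MC-Politex (Yin et al., 2022) | $dH^5/\epsilon^4$ | $\sqrt dH\epsilon$ | adaptive | yes | local |
| CAPI-Qpi-Plan (Weisz et al., 2022) | $dH^4/\epsilon^2$ | $\sqrt dH\epsilon$ | adaptive | yes | local |
| Theorem 1.2 | $dH^3/\epsilon^2$ | $\sqrt dH\epsilon$ | one, arbitrary | yes | local |
| Theorem 1.3 | $dH^4/\epsilon^2$ | $\sqrt dH\epsilon$ | one, arbitrary | no | local |

The closest work on data from a single policy is in offline reinforcement learning. With individual transitions, $q^\pi$-realizability does not prevent exponential lower bounds (Wang et al., 2021), even for the best non-adaptive choice of queries (Zanette, 2021). With whole trajectories, Tkachuk et al. (2024, 2025) obtain polynomial sample complexity for finite horizons. They assume concentrability, meaning that the behavior policy already visits whatever any policy visits, and the error bound of Tkachuk et al. (2024) scales with $\sqrt\epsilon$. Zheng (2026) gives a polynomial-time finite-horizon algorithm, also under a coverage assumption. Our data need not cover the states of an optimal policy, or even their features. In local planning, Tian et al. (2024) reuse rollouts for nearby policies by importance weighting, but collect new ones as the policy moves.

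Our algorithm, Confident Trace Iteration (CTI), follows a recorded rollout and cuts it where another action is confidently better than that of $\mu$. Its regression target is a state-dependent $\lambda$-return, related to Watkins's $Q(\lambda)$ (Watkins, 1989) and to the stopping method of Longstaff and Schwartz (2001). Passing over states where the action hardly matters is an idea of Weisz et al. (2023), which the offline papers above build on. We add two things. First, every regression target stays close to the action-value function of *some stationary policy*, which the planner never identifies. Second, the error of the targets does not grow with the number of iterations.

Section 2 fixes notation. Section 3 presents and analyzes CTI, and Section 4 proves Theorems 1.2 and 1.3. The appendices contain the auxiliary proofs and the proof of Theorem 1.4.

## 2 Notation and preliminaries

The state space $\mathcal S$ is countable, the action set $\mathcal A$ is finite, and rewards lie in $[0,1]$. The mean reward is $r$ and the transition kernel is $P$. All policies are stationary and memoryless. A returned policy selects its action at $s$ from $s$ and $\phi(s,\cdot)$. Computation is counted in the real model, $\|\cdot\|$ is the supremum norm, and $\tilde O$ hides polylogarithmic factors.

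For bounded $w:\mathcal S\to\mathbb R$, let
$$q_w(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)w(s'),\qquad c_w(s)=q_w(s,\mu(s)).$$
Write $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$. Iterating the Bellman equation shows that, for $x\ge0$,
$$w\le q_w(\cdot,\pi)+x\ \Rightarrow\ w\le v^\pi+xH,\qquad w\ge q_w(\cdot,\pi)-x\ \Rightarrow\ w\ge v^\pi-xH.\tag{2}$$

A rollout of length $T$ produces $R_0,S_1,R_1,\dots,R_{T-1},S_T$. It *leaves* $X\subseteq\mathcal S$ if $S_t\notin X$ for some $1\le t\le T$.

**Lemma 2.1.** Let $f$ be a fixed function of a rollout with $|f|\le R$. Draw $n$ independent rollouts from each of at most $D$ fixed pairs, and let $\zeta_i$ be the average of $f$ at the $i$th pair minus its mean. With probability at least $1-e^{-x}$, we have $\|\zeta\|_2\le R\sqrt{8(2D+x)/n}$.

*Proof.* For a unit vector $u$, Hoeffding's inequality gives $\Pr(\langle u,\zeta\rangle>t)\le e^{-nt^2/(2R^2)}$. The unit sphere has a $\frac12$-net of at most $5^D\le e^{2D}$ points, and $\|\zeta\|_2$ is at most twice the maximum of $\langle u,\zeta\rangle$ over this net. ∎

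## 3 Confident Trace Iteration

The features enter this section only through the following property.

**Definition 3.1 (core).** A list $C=(z_i)$ of at most $D$ state-action pairs, together with weight vectors $\nu(z)$, is a *$\Delta$-core for $X\subseteq\mathcal S$* if for all $z\in X\times\mathcal A$ and all deterministic $\pi$,
$$\|\nu(z)\|_2\le1,\qquad\Big|q^\pi(z)-\sum_i\nu_i(z)q^\pi(z_i)\Big|\le\Delta.$$

A core need not extrapolate $q_w$ for an arbitrary $w$. It does when $w$ lies between its own worst and best action values.

**Lemma 3.2 (sandwiched functions).** Let $w$ be bounded, with $\min_aq_w(\cdot,a)\le w\le\max_aq_w(\cdot,a)+\eta$ on all of $\mathcal S$. Then $w$ and $q_w$ take values in $[0,(1+\eta)H]$. Moreover, every $\Delta$-core for $X$ satisfies
$$\Big|q_w(z)-\sum_i\nu_i(z)q_w(z_i)\Big|\le\Delta+(1+\sqrt D)\eta H\qquad\text{for all }z\in X\times\mathcal A.$$

The proof is in Appendix A. To see how we use the lemma, consider following $\mu$ with the option of stopping at $s$ for a payoff $m(s)$. The value of this stopping problem at the core pairs depends only on rollouts of $\mu$. It satisfies the lower sandwich inequality, because continuing is allowed. It satisfies the upper one if $m$ does not exceed the best action value. If $m$ is also close to the best action value, it nearly solves the Bellman optimality equation.

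CTI tracks such a payoff while a penalty for stopping is slowly lowered. It smooths the stopping decision, so that an inaccurate decision has only a second-order cost. It also limits how fast the payoff moves, which keeps estimation errors from adding up. Jin et al. (2024) use a similar truncation of value iteration for variance reduction.

Given $D\ge1$ and a target accuracy $\rho\in(0,1]$, set
$$\kappa=\frac{\rho}{10^4\sqrt DH^2},\qquad\ell=\log\frac1\kappa,\qquad\eta=\frac{\rho}{10\sqrt DH},\qquad\beta=1-\frac{1-\gamma}{2+100\ell}.$$
Let $K$ be the least integer with $\rho\beta^{-K}\ge2H$, and set
$$\rho_k=\rho\beta^{k-K},\qquad\sigma_k=100\rho_k,\qquad M=220\ell H,\qquad T=\big\lceil H\log(20M\sqrt D/\rho)\big\rceil.$$
Then $K,M,T=\tilde O(H)$ and $\rho_K=\rho$. We also have $\ell\ge9$, $\beta\ge0.99$, $2H\le\rho_0\le2.1H$, and $3\kappa\sigma_k\le\eta\le0.1$ for all $k\ge0$.

The smoothed value of choosing between a payoff $m$ and a continuation value $c$ is
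$$F_k(m,c)=\sigma_k\log\big(e^{c/\sigma_k}+\kappa e^{m/\sigma_k}\big)=\max_{p\in[0,1]}\big\{pm+(1-p)c+\sigma_k\chi(p)\big\},\tag{3}$$
where $\chi(p)=-p\log p-(1-p)\log(1-p)-\ell p$. The maximizer is $p=\kappa e^{m/\sigma_k}/(e^{c/\sigma_k}+\kappa e^{m/\sigma_k})$.

---

**Algorithm 1: CTI**

**Input:** sets $\mathcal S=X_0\supseteq X_1\supseteq\dots\supseteq X_K$; for each $k\ge1$, a $(\rho/5)$-core $(C_k,\nu^k)$ for $X_k$ and $n$ rollouts of length $T$ from each entry of $C_k$.

Set $\hat q_0=0$ and $m_0=0$. Write $\hat v_k(s)=\max_a\hat q_k(s,a)$ and $\hat c_k(s)=\hat q_k(s,\mu(s))$. For $k=1,\dots,K$:

1. For $s\in X_{k-1}$, let $m_k(s)$ be the point of $[m_{k-1}(s)-\rho_{k-1},\,m_{k-1}(s)+\rho_{k-1}]$ nearest to $\hat v_{k-1}(s)$.
2. For $s\in X_{k-1}$, let $p_k(s)$ be the maximizer in (3) at $(\hat v_{k-1}(s),\hat c_{k-1}(s))$, and let $b_k=p_km_k+\sigma_k\chi(p_k)$. Outside $X_{k-1}$, let $p_k=b_k=0$.
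3. Define the return of a rollout as $G_k=R_0+\gamma Y_1$, where $Y_T=0$ and
$$Y_t=b_k(S_t)+(1-p_k(S_t))(R_t+\gamma Y_{t+1})\qquad(1\le t<T).$$
4. Let $y_{k,i}$ be the average of $G_k$ at the $i$th entry of $C_k$, rounded to the nearest multiple of $\rho/(10\sqrt D)$.
5. For $z\in X_k\times\mathcal A$, let $\hat q_k(z)$ be $\sum_i\nu^k_i(z)y_{k,i}$, truncated to $[0,2H]$.

**Output:** the following policy $\hat\pi$. At $s$, take the largest $k$ with $s\in X_k$. If $\hat v_k(s)>\hat c_k(s)+4\rho_k$, play a maximizer of $\hat q_k(s,\cdot)$. Otherwise play $\mu(s)$.

---

During the run, these functions need to be evaluated only at sampled states. The output rule is the confident update of Weisz et al. (2022), applied once to $\mu$. Note that $m_k$ always takes values in $[0,2H]$. The following facts are checked in Appendix B.

**Lemma 3.3 (smoothed stopping).**

(a) $F_k$ is nondecreasing in both arguments and 1-Lipschitz in the maximum norm, and $F_k(m,c)\ge\max(c,m-\ell\sigma_k)$.

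(b) If $c\le y$ and $m\le y+\sigma_k$, then $F_k(m,c)\le y+\eta$.

(c) With $\varsigma=\sigma_{k-1}-\sigma_k$, we have $F_{k-1}(m,c)-\kappa\varsigma\le F_k(m,c)\le F_{k-1}(m+\ell\varsigma,c)$.

(d) Let $p$ be the maximizer in (3) at $(\hat v,\hat c)$, and let $\bar F(m,c)=pm+(1-p)c+\sigma_k\chi(p)$. Then $\bar F\le F_k$. If $|m-\hat v|$ and $|c-\hat c|$ are at most $2\rho_{k-1}$, then
$$F_k(m,c)\le\bar F(m,c)+p\rho_k/5,\qquad\text{and}\qquad\bar F(m,c')\ge c'\ \text{ for all }c'\le c.$$

(e) $|G_k|\le M$ and $|Y_t|\le M$. This remains true if $m_k$ is replaced by any function with values in $[0,2H]$.

### 3.1 CTI guarantee with accurate averages

Hold the function $G_k$ fixed and consider a fresh rollout from the $i$th entry of $C_k$. Let $\bar y_{k,i}$ be the mean of $G_k$, and let $\xi_{k,i}$ be the probability of leaving $X_{k-1}$.

**Assumption 3.4.** For every $1\le k\le K$:

(A1) $\sum_i\xi_{k,i}\le\rho/(20M)$.

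(A2) If $|m_k-\hat v_{k-1}|\le2\rho_{k-1}$ on $X_{k-1}$, then $\|y_k-\bar y_k\|_2\le\rho_k/5$.

Condition (A1) concerns only $\mu$. Both $\hat\pi$ and the optimal policy may leave $X_1$ at once.

**Theorem 3.5 (CTI performance).** Under Assumption 3.4, $v^\star(s)-v^{\hat\pi}(s)\le101\ell\rho H$ for all $s\in X_K$.

The proof is deterministic. Fix a completed run, including its output $\hat\pi$. We extend the run to the uncovered states in two ways, in the spirit of the virtual algorithm of Yin et al. (2022). One extension behaves nearly optimally on these states, and the other does essentially no better than $\hat\pi$. We show that the estimates of CTI are accurate for both.

Put $X_{-1}=\mathcal S$ and $X_{K+1}=\emptyset$, and fix $u\in\{\eta,\infty\}$. For $k=0,\dots,K+1$, we define bounded functions $m_k$ and $w_k$ on all of $\mathcal S$, writing
$$q_k=q_{w_k},\qquad c_k=c_{w_k},\qquad v_k=\max_aq_k(\cdot,a).$$
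Start with $m_0=0$. For $k\ge1$, obtain $m_k$ by the rule of Line 1, using the target $\hat v_{k-1}$ on $X_{k-1}$ and the target $v_{k-1}$ elsewhere. Since the sets are nested, on $X_{k-1}$ this agrees with the algorithm and does not depend on $u$. Let $w_k$ solve
$$w_k(s)=\begin{cases}F_k(m_k(s),c_k(s)),&s\in X_{k-1},\\ \min\{F_k(m_k(s),c_k(s)),\ q_k(s,\hat\pi)+u\},&s\notin X_{k-1}.\end{cases}\tag{4}$$
The right-hand side is a monotone $\gamma$-contraction in $w_k$, so there is a unique bounded solution.

**Lemma 3.6 (tracking).** Under Assumption 3.4, for both values of $u$ and all $0\le k\le K+1$:

(I1) $\|m_k-v_k\|\le2\rho_k$.

(I2) $w_k\le q_k(\cdot,\hat\pi)+\eta$ on $X_{k-1}\setminus X_k$.

(I3) $|\hat q_k-q_k|\le\rho_k$ on $X_k\times\mathcal A$.

*Proof.* For $k=0$ we have $w_0\ge c_0$, so $w_0\ge v^\mu\ge0$ by (2), and hence $c_0\ge0$. Lemma 3.3(b) gives $w_0\le c_0+\eta$. Thus $q_0\in[0,2H]$ by Lemma 3.2. This proves (I1) and (I3), while (I2) is vacuous.

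Now let $k\ge1$ and assume the three statements for $k-1$.

*Step 1: the new payoff.* Fix $s$. By (I1), the interval of radius $\rho_{k-1}$ around $m_{k-1}(s)$ meets the interval of the same radius around $v_{k-1}(s)$. By (I3), the target lies in the second interval. Its projection onto the first lies between the target and any common point, so it too lies in the second interval. Therefore
$$\|m_k-v_{k-1}\|\le\rho_{k-1},\qquad|m_k-\hat v_{k-1}|\le2\rho_{k-1}\ \text{ on }X_{k-1}.\tag{5}$$

*Step 2: the values move slowly.* By (I2), the minimum in (4) can be imposed on $w_{k-1}$ at every $s\notin X_{k-1}$ without changing its value. So $w_{k-1}$ and $w_k$ satisfy equations with the same division into cases.

Let $g=\|w_k-w_{k-1}\|$ and $\varsigma=100(1-\beta)\rho_{k-1}$. Since $\|m_k-m_{k-1}\|\le\rho_{k-1}$ and $\kappa\le\ell$, Lemma 3.3(a,c) gives
$$g\le\max\{\rho_{k-1}+\ell\varsigma,\ \gamma g+\kappa\varsigma\}.$$
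As $\kappa H\le\ell$, either alternative yields $g\le\rho_{k-1}+\ell\varsigma$. By the choice of $\beta$,
$$\|q_k-q_{k-1}\|\le\gamma g\le\big(\gamma+100\ell(1-\beta)\big)\rho_{k-1}=2\rho_k-\rho_{k-1}.$$
Adding this to (5) proves (I1). Adding it to the previous (I3) gives
$$|\hat q_{k-1}-q_k|\le2\rho_{k-1}\quad\text{on }X_{k-1}\times\mathcal A.\tag{6}$$

*Step 3: the output action.* Let $s\in X_{k-1}\setminus X_k$, so that $\hat\pi(s)$ is computed from $\hat q_{k-1}$. Put $y=q_k(s,\hat\pi)$. By (6) and the threshold in the output rule, $y\ge c_k(s)$. By (5) and (6),
$$y\ge\hat v_{k-1}(s)-6\rho_{k-1}\ge m_k(s)-8\rho_{k-1}\ge m_k(s)-\sigma_k.$$
Lemma 3.3(b) now proves (I2). For $k=K+1$, (I3) is vacuous, so assume $k\le K$ from here on.

*Step 4: the regression target is sandwiched.* Let $\bar w$, with $\bar q=q_{\bar w}$ and $\bar c=c_{\bar w}$, solve (4) with its first case replaced by
$$\bar w(s)=b_k(s)+(1-p_k(s))\bar c(s).$$
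This replaces $F_k$ by the function $\bar F$ of Lemma 3.3(d). The hypotheses of that part hold at $(m_k(s),c_k(s))$ by (5) and (6).

The new operator is again a monotone contraction, and it is pointwise no larger than the old one. Hence $\bar w\le w_k$. Put $g'=\|w_k-\bar w\|$. On $X_{k-1}$,
$$w_k-\bar w\le p_k\rho_k/5+(1-p_k)\gamma g',$$
and elsewhere $w_k-\bar w\le\gamma g'$. Thus $g'\le\max(\rho_k/5,\gamma g')$, and so
$$0\le q_k-\bar q\le\rho_k/5.\tag{7}$$

On $X_{k-1}$ we have $\bar w\ge\bar c$, by Lemma 3.3(d) and $\bar c\le c_k$. Elsewhere $\bar w\ge\min\{\bar c,\bar q(\cdot,\hat\pi)\}$. In the other direction, (I1) and (7) give $m_k\le\max_a\bar q(\cdot,a)+\sigma_k$. Lemma 3.3(b) then gives
$$\bar w\le F_k(m_k,\bar c)\le\max_a\bar q(\cdot,a)+\eta.$$
So Lemma 3.2 applies to $\bar w$. With $C_k=(z_i)$, it yields
$$\Big|\bar q(z)-\sum_i\nu^k_i(z)\bar q(z_i)\Big|\le2\rho/5\qquad\text{for }z\in X_k\times\mathcal A.\tag{8}$$
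By (I1) and Lemma 3.3(a,b), $w_k$ is sandwiched as well. In particular, $q_k\in[0,2H]$.

*Step 5: estimation.* In a fresh rollout from $z_i$, let $\tau$ be the first $t\ge1$ with $S_t\notin X_{k-1}$ or $t=T$. Run the recursion of Line 3 backwards from time $\tau$, starting from $\bar w(S_\tau)$ in place of $Y_\tau$. By the equation for $\bar w$ and backward induction, the resulting return has mean $\bar q(z_i)$. It differs from $G_k$ by at most $2M\gamma^\tau$. Hence $|\bar y_{k,i}-\bar q(z_i)|\le2M(\gamma^T+\xi_{k,i})$. By (A1) and the choice of $T$,
$$\big\|\bar y_k-(\bar q(z_i))_i\big\|_2\le\rho/5.\tag{9}$$

By (5), condition (A2) applies. Since $\|\nu^k(z)\|_2\le1$, combining (A2), (9), (8) and (7) gives
$$\Big|\sum_i\nu^k_i(z)y_{k,i}-q_k(z)\Big|\le\frac{\rho_k}5+\frac\rho5+\frac{2\rho}5+\frac{\rho_k}5\le\rho_k.$$
Truncation to $[0,2H]$ cannot increase this error, which proves (I3). ∎

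*Proof of Theorem 3.5.* Let $w^+$ and $w^-$ be $w_{K+1}$ for $u=\infty$ and $u=\eta$, respectively.

By Lemma 3.3(a) and (I1), $w^+\ge\max_aq_{w^+}(\cdot,a)-(2+100\ell)\rho$ everywhere. So (2) gives $v^\star\le w^++(2+100\ell)\rho H$.

Next, $w^-\le q_{w^-}(\cdot,\hat\pi)+\eta$ everywhere. This holds outside $X_K$ by (4), and on $X_K$ by (I2). So (2) gives $v^{\hat\pi}\ge w^--\eta H$.

At $s\in X_K$, the two extensions have the same payoff $m_{K+1}(s)$. By (6), both continuation values are within $2\rho$ of $\hat c_K(s)$. Hence $w^+(s)-w^-(s)\le4\rho$, and
$$v^\star(s)-v^{\hat\pi}(s)\le(2+100\ell)\rho H+4\rho+\eta H\le101\ell\rho H.\qquad∎$$

## 4 Local planning with a single rollout policy

Both planners first choose their cores using *scouting* rollouts. They then draw fresh *estimation* rollouts and run CTI. For a core size $D=\tilde O(d)$ specified below, both set
$$\rho=10\sqrt D(\epsilon+\omega).$$
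If $\rho>1$, returning $\mu$ already achieves (1), so assume $\rho\le1$. By Theorem 3.5, it suffices to build valid inputs for CTI with $s_0\in X_K$ and to verify Assumption 3.4. In both cases this will take
$$n=\tilde O(DH^2/\rho^2)=\tilde O(H^2/\omega^2)\tag{10}$$
rollouts of each kind per core entry.

### 4.1 Bounded features: one core for all rounds

We use the cover of Yin et al. (2022) and Weisz et al. (2022). With $\lambda=\omega^2/B^2$, let
$$V(C)=\lambda I+\sum_{z\in C}\phi(z)\phi(z)^\top,\qquad\mathrm{Cover}(C)=\{s:\|\phi(s,a)\|_{V(C)^{-1}}\le1\text{ for all }a\}.$$
To *absorb* a state, append to $C$ its pairs that violate this inequality, one at a time, until the state is covered.

---

**Algorithm 2: planning with bounded features**

1. Start with an empty list $C$ and absorb $s_0$.
2. Process every entry of $C$ once, including those appended later. For each, draw $n$ scouting rollouts, and after each rollout absorb the states it visited.
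3. Draw $n$ estimation rollouts from each entry of the final $C$.
4. Run CTI with $C_k=C$, $X_k=\mathrm{Cover}(C)$ and the same estimation rollouts for every $k\ge1$. Use the weights $\nu_i(z)=\phi(z)^\top V(C)^{-1}\phi(z_i)$.

---

Each appended pair at least doubles $\det V(C)$, so $2^{|C|}\le(1+|C|L^2/(d\lambda))^d$. As in Weisz et al. (2022), it follows that
$$|C|\le D:=\lceil4d\log(1+4L^2/\lambda)\rceil.$$

*Proof of Theorem 1.2.* Write $V=V(C)$. For a pair $z$ at a covered state,
$$\|\nu(z)\|_2\le\|\phi(z)\|_{V^{-1}}\le1,\qquad\phi(z)-\sum_i\nu_i(z)\phi(z_i)=\lambda V^{-1}\phi(z).$$
If $\|\theta\|_2\le B$, then $|\lambda\theta^\top V^{-1}\phi(z)|\le\sqrt\lambda B=\omega$. So $C$ is a $\Delta$-core for its cover, with $\Delta=\omega+(1+\sqrt D)\epsilon\le\rho/5$.

*Condition (A1).* Let $I_j$ indicate that the $j$th scouting rollout leaves the cover as it stood when that rollout began. Let $P_j$ be the conditional probability of this event given the past. Each such event enlarges $C$, so $\sum_jI_j\le D$. The conditional mean of $e^{-I_j}$ is at most $e^{-P_j/2}$, so $\exp\sum_j(P_j/2-I_j)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,
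$$\sum_jP_j\le2D+2\log(2/\delta).$$
Covers only grow, so $n\sum_i\xi_{k,i}\le\sum_jP_j$ for every $k$. Thus (A1) holds once $n\ge40M(D+\log(2/\delta))/\rho$.

*Condition (A2).* Condition on the scouting phase. The difficulty is that $G_k$ depends on the estimation rollouts through all of $y_1,\dots,y_{k-1}$. Because of rounding, each coordinate of these vectors takes at most $N_0=30M\sqrt D/\rho$ values.

Split $G_k=G'+G''$, where $G'$ is the return obtained with $\hat v_{k-1}$ in place of $m_k$. Then
$$G''=\sum_{t=1}^{T-1}\gamma^t\,p_k(S_t)\prod_{j=1}^{t-1}(1-p_k(S_j))\,\big(m_k-\hat v_{k-1}\big)(S_t),$$
where terms with $S_t\notin X_{k-1}$ are zero.

The function $G'$ is bounded by $M$ and is determined by $y_{k-1}$ alone, so it has at most $N_0^D$ possibilities. The function $G''$ has at most $N_0^{KD}$ possibilities. However, for every sequence $y_1,\dots,y_{k-1}$ that satisfies the premise of (A2), it is bounded by $2\rho_{k-1}$, because its weights sum to at most one.

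Let $\Lambda=2+\log N_0+\log(4K/\delta)$. Apply Lemma 2.1 to each of these functions and take a union bound. With probability at least $1-\delta/2$, in every round where the premise holds,
$$\|y_k-\bar y_k\|_2\le\frac\rho{20}+M\sqrt{\frac{8D\Lambda}n}+2\rho_{k-1}\sqrt{\frac{8KD\Lambda}n}.$$
The first term is the rounding error. The sum is at most $\rho_k/5$ when $n$ is a sufficiently large constant multiple of $D\Lambda(M^2/\rho^2+K)$. Since $\rho\le1$, both requirements on $n$ are consistent with (10).

The planner makes at most $2DnT=\tilde O(dH^3/\omega^2)$ queries. Each sampled state costs $O(|\mathcal A|d^2)$ operations for cover tests and $O(|\mathcal A|d)$ per round, which gives the running time. The output is determined by $\mu$, $V^{-1}$ and the coefficient vector of $\hat q_K$. ∎

The returned policy equals $\mu$ outside $\mathrm{Cover}(C)$. It is therefore near-optimal without having learned anything about the states that scouting left uncovered, even if it visits them.

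### 4.2 Unbounded features: one core per round

We use *volumetric spanners* (Hazan and Karnin, 2016). For every finite nonempty $W\subset\mathbb R^d$, there is a list of $12d$ elements of $W$, with repetitions allowed, such that each element of $W$ is a linear combination of the list with a coefficient vector of Euclidean norm at most one. The list can be found in time polynomial in $|W|$ and $d$.

Set $D=12d$. For a list $C=(z_i)$, let $\mathrm{Span}(C)$ be the set of states $s$ such that, for every $a$, the equation $\phi(s,a)=\sum_i\nu_i\phi(z_i)$ has a solution with $\|\nu\|_2\le1$. Use the minimum-norm solutions as weights. They reproduce every linear function exactly, so $C$ is a $(1+\sqrt D)\epsilon$-core for $\mathrm{Span}(C)$, whatever the norms of the features and parameters.

---

**Algorithm 3: planning without norm bounds**

1. Set $Z_K=\{s_0\}$.
2. For $k=K,\dots,1$, choose a list $C_k$ of pairs in $Z_k\times\mathcal A$ whose features form a volumetric spanner of $\phi(Z_k\times\mathcal A)$. Draw $n$ scouting rollouts from each entry. Let $Z_{k-1}$ be $Z_k$ together with the visited states.
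3. Draw $n$ estimation rollouts from each entry of each $C_k$.
4. Run CTI with $X_k=\bigcap_{j=1}^k\mathrm{Span}(C_j)$.

---

Scouting moves outwards from $s_0$, and CTI works back inwards, so no core has to cover its own rollouts. Since $Z_k\subseteq Z_j$ for $j\le k$, we have $Z_k\subseteq X_k$. In particular, $s_0\in X_K$, and no scouting rollout from $C_k$ leaves $X_{k-1}$. Appendix C shows that fresh rollouts rarely leave it either.

**Lemma 4.1.** Let $n\ge2KD$ and $Q=(1+KDnT)|\mathcal A|$. With probability at least $1-\delta/2$, for every $k$,
$$\sum_i\xi_{k,i}\le\frac2n\big(KD\log Q+\log(2K/\delta)\big).$$

*Proof of Theorem 1.3.* Each $C_k$ is a $(\rho/5)$-core for $X_k$. By Lemma 4.1, (A1) holds with probability at least $1-\delta/2$ once $n$ exceeds a quantity of order $\tilde O(KDM/\rho)$. This is consistent with (10).

Given the scouting phase and the earlier rounds, $G_k$ is fixed and the estimation rollouts of round $k$ are fresh. By Lemma 2.1, with probability at least $1-\delta/2$, for all $k$,
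$$\|y_k-\bar y_k\|_2\le\rho/20+M\sqrt{8(2D+\log(2K/\delta))/n}.$$
So (A2) also holds with $n$ as in (10). There are at most $KD=\tilde O(dH)$ starts and $2KDnT=\tilde O(dH^4/\omega^2)$ queries. All steps take polynomial time. ∎

With random access to a finite MDP, one spanner of all the features is a core for $\mathcal S$. Condition (A1) is then trivial, and the argument for (A2) in Section 4.1 applies unchanged. This gives (1) with $12d$ starts and no norm bounds.

## 5 Conclusions and future work

Under $q^\pi$-realizability, any single policy explores well enough for all others, provided that it is restarted from a core set of the features it encounters. Its rollouts also suffice to plan at the best accuracy available to polynomial-query planners. Without norm bounds this remains true, although the number of starts must grow.

Several questions remain. In terms of the final suboptimality $\alpha$, Theorem 1.2 uses $\tilde O(d^2H^5/\alpha^2)$ queries. This lies between the $\tilde O(d^2H^6/\alpha^2)$ upper bound and the $\Omega(d^2H^3/\alpha^2)$ lower bound of Weisz et al. (2022), and we do not close that gap. Theorem 1.4 concerns starts, so it does not show that the extra factor of $H$ in the *query* cost of Theorem 1.3 is needed. Finally, our planners store their rollouts and therefore use more working memory than CAPI-Qpi-Plan.

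## A Proof of Lemma 3.2

We first extend the inequality of Definition 3.1 to randomized policies. The argument is that of the line theorem of Dadashi et al. (2019).

Fix a policy $\pi$ and a state $s$, and let $\pi_a$ be $\pi$ modified to play $a$ at $s$. For a trajectory started at a pair $z$, let $\tau$ be the first $t\ge1$ with $S_t=s$. Then
$$q^\pi(z)=f(z)+h(z)v^\pi(s),\qquad f(z)=\mathbb E\sum_{t<\tau}\gamma^tR_t,\qquad h(z)=\mathbb E\gamma^\tau\le\gamma.$$
Neither $f$ nor $h$ depends on $\pi(\cdot|s)$. Averaging over $z=(s,a)$ gives
$$v^\pi(s)=\frac{\sum_a\pi(a|s)f(s,a)}{\sum_a\pi(a|s)(1-h(s,a))}.$$
This is a convex combination of the values $v^{\pi_a}(s)=f(s,a)/(1-h(s,a))$. Hence $q^\pi$ is the same convex combination of the functions $q^{\pi_a}$. By induction, the inequality of Definition 3.1 holds for every policy that randomizes at finitely many states.

For general $\pi$, enumerate $\mathcal S$ and let $\pi_j$ agree with $\pi$ on the first $j$ states and with $\mu$ elsewhere. Let $\tau_j$ be the first $t\ge1$ at which a trajectory of $\pi$ from $z$ is outside these states. Then $\tau_j\to\infty$ almost surely, and
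$$|q^{\pi_j}(z)-q^\pi(z)|\le H\,\mathbb E\gamma^{\tau_j}\to0.$$
The inequality involves finitely many pairs, so it passes to the limit.

Now let $w$ be sandwiched. By mixing a worst and a best action at each state, we obtain a policy $\pi$ with $0\le w-q_w(\cdot,\pi)\le\eta$. By (2), $0\le w-v^\pi\le\eta H$, and hence $0\le q_w-q^\pi\le\eta H$. Both claims follow, using $\|\nu(z)\|_1\le\sqrt D$. ∎

## B Proof of Lemma 3.3

Write $\sigma=\sigma_k$. Entropy is nonnegative, and (3) at $m=c=0$ gives $\max_p\chi(p)=\log(1+\kappa)$. Therefore
$$-\ell p\le\chi(p)\le\kappa.\tag{11}$$

(a) Monotonicity and the Lipschitz property follow from the second form of (3). Taking $p=0$ and $p=1$ gives the lower bound.

(b) We have $F_k(m,c)\le y+\sigma\log(1+e\kappa)\le y+3\kappa\sigma\le y+\eta$.

(c) Substitute $\sigma_k\chi(p)=\sigma_{k-1}\chi(p)-\varsigma\chi(p)$ in (3) and apply (11).

(d) The inequality $\bar F\le F_k$ is immediate from (3). Put $\hat F=F_k(\hat v,\hat c)$ and $x=((m-\hat v)-(c-\hat c))/\sigma$. Then $|x|\le4\rho_{k-1}/\sigma\le1$, and
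$$F_k(m,c)=\hat F+c-\hat c+\sigma\log(1-p+pe^x),\qquad\bar F(m,c)=\hat F+c-\hat c+\sigma px.$$
The difference is at most
$$\sigma p(e^x-1-x)\le\sigma px^2\le0.16\,p\rho_k/\beta^2\le p\rho_k/5.$$
Also $\hat F-\hat c=-\sigma\log(1-p)\ge\sigma p$, so $\bar F(m,c)-c\ge\sigma p(1+x)\ge0$. The last claim follows because $\bar F(m,c')-c'$ is nonincreasing in $c'$.

(e) By (11), $|b_k|\le p_k(2H+\ell\sigma)+\kappa\sigma\le p_k(M-1)+1$. Since $M\ge2H$, we have $1+\gamma M\le M-1$. Backward induction gives $|Y_t|\le M$, and then $|G_k|\le M$. ∎

## C Proof of Lemma 4.1

We use a sample compression argument (Littlestone and Warmuth, 1986). Label the $j$th scouting rollout from entry $i$ of $C_k$ by $(k,i,j)$. Give each label an independent random seed, so that a rollout is a fixed function of its starting pair and its seed.

Every entry of $C_k$ is specified by a *pointer*. A pointer consists of an action together with either $s_0$ or a time index in a rollout whose label has first coordinate greater than $k$. There are at most $Q$ pointers, and so at most $Q^{KD}$ ways to assign pointers to all core entries.

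Fix one such assignment in advance. Following its pointers in the order $k=K,\dots,1$ defines lists $C_k$, and from them the sets $X_k$, the probabilities $\xi_{k,i}$ and all the rollouts. The lists depend only on the seeds of the at most $KD$ labels that the assignment names.

Condition on those seeds. The sets $X_k$ and the numbers $\xi_{k,i}$ are now fixed, and each entry still has at least $n-KD\ge n/2$ independent rollouts. The probability that no rollout from $C_k$ leaves $X_{k-1}$ is therefore at most $\exp(-\frac n2\sum_i\xi_{k,i})$.

Consequently, for a fixed assignment and a fixed $k$, the probability that the bound of the lemma fails while no rollout from $C_k$ leaves $X_{k-1}$ is at most $Q^{-KD}\delta/(2K)$. Take a union bound over assignments and $k$. The actual run is reproduced by one of the assignments, and in that run no scouting rollout from $C_k$ leaves $X_{k-1}$. ∎

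## D Lower bound without norm bounds

*Proof of Theorem 1.4.* Let $A=\lfloor d/2\rfloor$, $J=\lfloor\min(d,H)/2\rfloor$ and $R=H/\epsilon$. The actions are $0,\dots,A$, and $\mu$ plays $0$.

The states are $x_1=s_0,x_2,\dots,x_J$, an absorbing goal $x_{J+1}$ and an absorbing dead state. An instance is specified by keys $a_1,\dots,a_J\in\{1,\dots,A\}$. At $x_t$, action $a_t$ leads to $x_{t+1}$, and all other actions lead to the dead state. The reward is one at the goal and zero elsewhere. Thus $v^\star(s_0)=\gamma^JH\ge H/2$.

*Features.* For $a\ge1$, define coordinates $i_t(a)$ by
$$i_1(a)=a,\qquad i_{t+1}(a_t)=A+t,\qquad i_{t+1}(a)=i_t(a)\ \text{ for }a\ne a_t\qquad(t<J).$$
So the coordinate of each key is retired after its stage. With $\mathbf e_i$ the standard basis vectors, set $\phi(x_t,a)=R^t\mathbf e_{i_t(a)}$ for $t\le J$ and $a\ge1$. These features use coordinates up to $A+J-1<d$. Give all pairs at the goal the feature $\mathbf e_d$, and all remaining pairs the feature zero.

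For a policy $\pi$, take
$$\theta=H\mathbf e_d+\sum_{t=1}^JR^{-t}q^\pi(x_t,a_t)\,\mathbf e_{i_t(a_t)}.$$
This is exact at the goal, at the keys and at the pairs with zero features. Any other pair $(x_t,a)$ has value zero. Its coordinate is retired at a later stage or never, so its predicted value is at most $H/R=\epsilon$. The approximation error is therefore at most $\epsilon$.

*Hardness.* Draw the keys independently and uniformly. The features at $x_t$ depend only on $a_1,\dots,a_{t-1}$. For the analysis, continue the planner after it halts by trying untried actions until every key is found. Let $N_t$ be the number of distinct nonzero actions tried at $x_t$, up to and including its key. Then $N_t$ is uniform on $\{1,\dots,A\}$.

The planner's budget is at most $A(J-1)/8$, because $A\ge d/3$ and $J-1\ge\min(d,H)/6$. If it sees $x_J$ before halting, then at least half of $N_1,\dots,N_{J-1}$ are at most $A/4$. By Markov's inequality, this has probability at most $1/2$.

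Conditionally on halting without seeing $x_J$, the planner's action distribution at $x_J$ is independent of $a_J$. An $H/4$-optimal policy has value at least $v^\star(s_0)/2$, so it must give $a_J$ probability at least $1/2$. This has conditional probability at most $2/A\le1/4$.

The success probability, averaged over the keys, is thus at most $3/4$. Hence it is at most $3/4$ for some choice of keys. ∎
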